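# Smoothed bounds for algorithm configuration: An equivalence with lattice approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

How many training instances are needed to tune an algorithm whose numerical inputs are noisy? We study circuits of size $T$ that access $d$ parameters through sign tests. The tests are linear in the parameters, affine in the noisy inputs, and have integer coefficients bounded by $T$. For $2\le d\le T^{c}$, where $c>0$ is a small constant, we show that the answer is governed by a worst-case lattice problem. Let $K(S,\gamma)$ be the largest dimension in which circuits of size about $S$ approximate the shortest independent vectors problem within a factor $\gamma$. With no hardness assumption, the sample complexity at constant accuracy has order
$$d^2\log T\cdot K\big(T^{\Theta(1)},T^{\Theta(d)}\big).$$
Known lattice algorithms therefore give an unconditional lower bound of $\Omega(d^3\log^3T/\log\log T)$, which is tight if block reduction is optimal. A bound polynomial in $d$ and $\log T$ holds if and only if lattice approximation is subexponentially hard for circuits.

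The same characterization, with $d=2$, holds for the classical one-parameter branching rule of branch-and-bound. Here the nonzero objective coefficients are perturbed, and the optimal LP solutions have polynomially bounded denominators.

## 1 Introduction

A solver's parameters are often chosen by testing them on a sample of instances. The reliability of this procedure depends on the *dual functions*, which describe the solver's cost on one instance as its parameters vary. If these functions oscillate rapidly, a parameter setting can fit the sample by accident.

Balcan, Sandholm, and Vitercik [2020] found a large gap between theory and experiment on this point. They studied branch-and-bound with $n$ variables and a cap $\kappa$ on the tree size. The worst-case bound allowed a dual function $n^{2(\kappa+1)}$ constant pieces. On randomly generated auctions they saw at most 2224, and fewer pieces gave good approximations. They proved that approximation by simple functions in $L^\infty$ implies generalization, while approximation in $L^p$ for finite $p$ does not. They closed by asking what approximation on average can give under realistic assumptions.

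Their guarantees begin with an approximation that has been observed. We ask when one must exist. A natural explanation for their experiments is that the instances contain random numbers, so the coincidences needed for rapid oscillation do not occur. Smoothed analysis formalizes this explanation. Its difficulty is that an adaptive algorithm chooses among exponentially many comparisons, and some of these are nearly tied even on random inputs. What matters is whether the algorithm can find them.

**Our contributions.** We characterize the smoothed sample complexity of algorithms that access their parameters through linear tests with small integer coefficients (Theorem 4.1). The upper and lower bounds differ only in constant factors and in the constant exponents inside $K$. There are three parts.

1. *Overfitting yields a lattice algorithm.* An algorithm that meets very close ties on smoothed instances, at any one parameter setting, can be used to find short vectors in every lattice of a corresponding dimension. Without such ties, the duals are approximately piecewise constant in a sense that implies uniform convergence.
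2. *A lattice algorithm yields overfitting.* Short vectors let an algorithm read many digits of its own parameters. Existing algorithms already force a cubic dependence on $d$. A larger exponent is needed for some polynomial-size family exactly when the approximation exponent of LLL can be beaten (Corollary 4.2).
3. *Branch-and-bound attains the general bound for $d=2$.* The linear branching rule studied by Balcan et al. [2020] can simulate the algorithm from part 2, using infeasible programs with zero-cost auxiliary variables. In particular, its duals can need superpolynomially many pieces even for $L^1$ approximation. This happens with polynomial-size trees, small LP denominators, and noise of constant magnitude on the nonzero objective coefficients (Corollary 4.8).

**Related research.** Gupta and Roughgarden [2017] introduced the learning framework. General worst-case bounds are due to Balcan et al. [2021] and Bartlett, Indyk, and Wagner [2022], and Nguyen and Nguyen [2026] give nearly matching bounds for structured losses. These results depend on the number of tests an algorithm could make, and in our model they give bounds polynomial in $T$. The bounds for branching by Balcan et al. [2018a, 2022] are polynomial in the number of variables, the depth, or the tree cap. Smoothed inputs appear in the work of Gupta and Roughgarden and in the theory of dispersion [Balcan et al., 2018b]. Those analyses take a union bound over possible discontinuities, of which there can be exponentially many here. Sharma [2026] studies the computational cost of finding a good configuration. Our learner has unlimited computation, and only the algorithm being tuned is restricted.

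The closest work in technique is that of Vafa and Vaikuntanathan [2025]. They derive the hardness of balancing random numbers from worst-case lattice assumptions, and they interpret related hardness as robustness to adaptively chosen inputs. Hoberg et al. [2017] had connected worst-case number balancing to lattices. Our reduction follows the scheme of Ajtai [1996] and Micciancio and Regev [2007], and the encoding of a point of a torus by a single number goes back to Regev [2004]. The additional difficulty here is that the coefficients are integer combinations of $d$ arbitrary real parameters, which may satisfy approximate relations at many scales. Lemma A.2 handles this with the sharp dependence on $d$.

## 2 Notation and background

Logarithms have base two, unmarked norms are Euclidean, and implicit constants are absolute. Throughout, $T$ is a sufficiently large integer.

### 2.1 Problem definition

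An instance is a pair $x=(w,c)$, where $w$ is a bit string and $c\in[0,1]^n$. We put $c_0=1$. A distribution is **$T$-smooth** if, given $w$, the numbers $c_1,\dots,c_n$ are independent and have densities at most $T$. This is the model of Beier and Vöcking [2006], which developed from that of Spielman and Teng [2004]. The densities need not be efficiently computable.

**Definition 2.1.** Let $n,d\le T$. A *test* is a list $a_0,\dots,a_n\in\mathbb Z^d$ with $\sum_i\|a_i\|_1\le T$. Its outcome at a parameter vector $r\in\mathbb R^d$ is the sign, in $\{-1,0,1\}$, of
$$\sum_{i=0}^n\langle a_i,r\rangle c_i .$$
A **$(d,T)$-family** consists of a set $\mathcal R\subseteq\mathbb R^d$ and a Boolean circuit of size at most $T$. The circuit may read $w$ and any of the first $T$ bits of each $c_i$. It also has gates that receive the description of a test and return its outcome. Its output is a cost $f_r(x)\in[0,1]$.

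Thus the algorithm may compute freely on the instance and choose its tests adaptively. A single parameter $r$ with a constant term is represented by $(1,r)$, so it corresponds to $d=2$.

Let $N_\varepsilon(d,T)$ be the least sample size at which every $(d,T)$-family has a learner with the following guarantee. For every $T$-smooth distribution, its output $\hat r\in\mathcal R$ satisfies
$$\mathbb E f_{\hat r}(x)\le\inf_{r\in\mathcal R}\mathbb E f_r(x)+\varepsilon .$$
The expectation on the left is over both the sample and a fresh instance.

### 2.2 Integer programming algorithm configuration

We consider integer programs (IPs) that maximize a linear objective over $\{z\in[0,1]^n:Az\le b\}$, with a specified set of variables required to be binary. A *node* fixes some of the binary variables. Branch-and-bound (B&B) solves the node's LP relaxation, taking the lexicographically first optimum.

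For each binary variable that is fractional in this optimum, B&B computes the decrease in LP value in the two children. An infeasible child counts as a decrease of $n+1$. B&B branches on the variable maximizing
$$(1-r)\cdot(\text{larger decrease})+r\cdot(\text{smaller decrease}),\qquad r\in[0,1],$$
and ties go to the smaller index. This is the rule $(1-r)\,\mathrm{score}_L+r\,\mathrm{score}_S$ of Balcan et al. [2020], with the usual restriction to fractional candidates. Node selection is depth-first or best-first. For a cap $\kappa\le T$, the cost is $\min\{\text{tree size},\kappa\}/\kappa$.

A distribution over IPs is **$T$-regular** if:

- the constraints, the set of binary variables, and the support $J$ of the objective are described by a string $w$ of at most $T$ bits;
- the objective coefficients in $J$ are $T$-smooth;
- almost surely, at every feasible node, the $J$-coordinates of the LP optimum have a common denominator at most $T$.

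The last condition holds, for example, for half-integral relaxations and for integer data whose subdeterminants are at most $T$. We define $N^{\rm BB}_\varepsilon(T)$ as above, for these costs and distributions.

### 2.3 Lattices

For a lattice of rank $k$, let $\lambda_j$ be the least radius of a ball about the origin containing $j$ linearly independent lattice vectors. The problem $\mathrm{SIVP}_\gamma$ asks, given a basis, for $k$ independent lattice vectors of length at most $\gamma\lambda_k$.

**Definition 2.2.** Dimension $k$ is *$(S,\gamma)$-easy* if, for every $\ell$, a circuit of size $S\ell^{p}$ solves $\mathrm{SIVP}_\gamma$ on all $k\times k$ integer bases with $\ell$-bit entries. Here $p$ is a sufficiently large absolute constant that accounts for arithmetic. Let $K(S,\gamma)$ be the largest easy dimension $k\le S$.

We use the following known facts.

- **(F1)** The covering radius is at least $\lambda_k/2$. Given a basis and $k$ independent lattice vectors of length at most $R$, one can find in polynomial time a lattice point within $kR/2$ of any target, and a basis with vectors of length at most $kR$ [Micciancio and Goldwasser, 2002].
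- **(F2)** A rank-$k$ lattice $\Lambda$ and its dual satisfy $\lambda_k(\Lambda)\lambda_1(\Lambda^*)\le k$ [Banaszczyk, 1993].
- **(F3)** For $2\le\beta\le k$, block reduction approximates SIVP within $k^{O(1)}\beta^{O(k/\beta)}$ in time $2^{O(\beta)}\mathrm{poly}(k,\ell)$ [Schnorr, 1987; Gama and Nguyen, 2008; Micciancio and Voulgaris, 2013].

Take $\beta$ to be a small multiple of $\log S$ in (F3). If $\gamma\ge S$ and $\log\gamma$ is at most a small fixed power of $S$, we obtain
$$K(S,\gamma)=\Omega\!\left(\frac{\log\gamma\,\log S}{\log\log S}\right).\tag{1}$$

## 3 Dual functions

The dual function of an instance $x$ is $f_x^*(r)=f_r(x)$. We use a form of approximation that averages over instances but is uniform within each cell of a partition.

**Definition 3.1.** Let $\Pi$ be a finite partition of $\mathcal R$. The duals are **$(\Pi,\eta)$-constant** under a distribution if, for each cell of $\Pi$, the function $f_x^*$ is constant on that cell with probability at least $1-\eta$.

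Choose a point $r_Q$ in each cell $Q$, and put $g_x^*(r)=f_x^*(r_Q)$ for $r\in Q$. Then $\mathbb E_{x,r}|f_x^*(r)-g_x^*(r)|\le\eta$ for every prior on $r$. So the definition strengthens the condition in the closing question of Balcan et al. [2020]. It implies generalization by a standard bracketing argument, even though every dual may oscillate somewhere.

**Lemma 3.2.** If the duals are $(\Pi,\eta)$-constant, then with probability at least $1-\delta$ over $N$ samples,
$$\sup_{r\in\mathcal R}\Big|\frac1N\sum_{i=1}^N f_r(x_i)-\mathbb E f_r(x)\Big|\le2\eta+2\sqrt{\frac{\ln(3|\Pi|/\delta)}{2N}}.$$

*Proof.* Let $t$ be the square root, and let $B_Q$ be the set of instances whose duals are not constant on $Q$. By Hoeffding's inequality, with probability at least $1-\delta$, every $f_{r_Q}$ has empirical mean within $t$ of its expectation and every $B_Q$ has empirical frequency at most $\eta+t$. Now use $|f_r-f_{r_Q}|\le\mathbf 1_{B_Q}$ for $r\in Q$. ∎

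## 4 Learnability and lattice approximability

The following is our main result. Section 4.1 proves the general upper bound, Section 4.2 proves the general lower bound, and Section 4.3 treats B&B.

**Theorem 4.1.** There is a constant $C$ such that, for $2\le d\le T^{1/C}$ and $1/T\le\varepsilon\le1/32$,
$$\Omega\!\left(\frac{d^2\log T}{\varepsilon^2}\,K(T^{1/C},T^{d/C})\right)\le N_\varepsilon(d,T)\le O\!\left(\frac{d^2\log T}{\varepsilon^2}\,K(T^{C},T^{Cd})\right).$$
The same bounds, with $d=2$, hold for $N^{\rm BB}_\varepsilon(T)$. Empirical risk minimization attains the upper bounds.

**Corollary 4.2.** Fix $\varepsilon=1/32$, and let $2\le d\le T^{c}$ for a sufficiently small constant $c>0$.

1. Unconditionally, $N_\varepsilon(d,T)=\Omega(d^3\log^3T/\log\log T)$ and $N_\varepsilon^{\rm BB}(T)=\Omega(\log^3T/\log\log T)$. Both bounds are tight if the right side of (1) is also an upper bound on $K$, up to a constant, for $\gamma\ge S$.
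2. The following are equivalent:
   - $N_\varepsilon(d,T)\le(d\log T)^{O(1)}$;
   - $N_\varepsilon^{\rm BB}(T)\le(\log T)^{O(1)}$;
   - for some $\alpha>0$, only finitely many $k$ are $(2^{k^\alpha},2^{k^\alpha})$-easy.
3. The following are equivalent:
   - for some $A,\eta>0$, we have $N_\varepsilon(d,d^A)\ge d^{3+\eta}$ for infinitely many $d$;
   - for some $B\ge1$ and $0<\alpha<1$, infinitely many $k$ are $(k^B,2^{k^\alpha})$-easy.

*Proof.* Part 1 follows from (1) and the theorem.

In part 2, the last statement says that $K(S,S)\le(\log S)^{O(1)}$. It implies the first two because $K(T^C,T^{Cd})\le K(T^{Cd},T^{Cd})$. Each of the first two implies it by the lower bound at $d=2$.

In part 3, the first statement and the upper bound give dimensions $k\ge d^{1+\eta/2}$ that are $(d^{AC},d^{ACd})$-easy. This is the second statement with $\alpha=1/(1+\eta/4)$. Conversely, take $d=\lceil k^\alpha\rceil$ and $T=d^A$ with $A$ large. The lower bound is then $\Omega(d^2k)=\Omega(d^{2+1/\alpha})$. ∎

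### 4.1 Generalization guarantees

The *size* of a test at $r$ is $\max_{0\le i\le n}|\langle a_i,r\rangle|$. The test is an **$s$-near tie** at $(r,c)$ if $|\sum_i\langle a_i,r\rangle c_i|$ is strictly less than $2^{-s}$ times its size.

**Theorem 4.3.** There is a constant $C$ with the following property. Let $1\le k\le T$ and $s=\lceil900kd\log T\rceil$. Suppose that some $(d,T)$-family, at some fixed $r$ and under some $T$-smooth distribution, meets an $s$-near tie with probability greater than $T^{-2}$. Then $k$ is $(T^C,T^{Cd})$-easy.

*Proof sketch.* We draw short random vectors, reduce them modulo the given lattice, and encode the residues in the digits of nearly uniform real numbers. A near tie among these numbers gives an integer combination of the short vectors that is close to a lattice point. The full proof is in Appendix A. ∎

**Theorem 4.4.** For every $(d,T)$-family there is a partition $\Pi$ with
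$$\log|\Pi|=O\big(d^2K(T^C,T^{Cd})\log T\big)$$
such that the duals are $(\Pi,T^{-2})$-constant under every $T$-smooth distribution.

*Proof.* Let $k=\min\{T,K(T^C,T^{Cd})+1\}$, and let $s$ be as in Theorem 4.3. We claim that at each fixed $r$, the run meets an $s$-near tie with probability at most $T^{-2}$.

If $k=K(T^C,T^{Cd})+1$, this follows from Theorem 4.3. If $k=T$, we use a union bound over all tests, of which there are at most $(2(n+1)d+1)^T\le T^{3T}$. In a near tie, some $|\langle a_i,r\rangle|$ with $i\ge1$ is at least the size divided by $2n$. So each test is a near tie with probability at most $4nT2^{-s}$, and the claim follows.

Put $1/\tau=(T+2)2^s$. Partition $\mathcal R$ by the signs of the linear forms
$$\langle a,r\rangle-j\tau\langle a',r\rangle,\qquad a,a'\in\mathbb Z^d,\quad \|a\|_1,\|a'\|_1\le T,\quad j\in\mathbb Z,\quad |j|\le1/\tau .$$
Any $q$ linear forms on $\mathbb R^d$ have at most $(2q+1)^d$ sign patterns. Hence $\log|\Pi|=O(d(d\log T+s))$, as required.

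Let $r,r'$ lie in one cell, and consider a test. If its size is zero at $r$, it is also zero at $r'$. Otherwise choose $a'\in\{\pm a_0,\dots,\pm a_n\}$ so that $\langle a',r\rangle$ equals its size. Then $\langle a',r'\rangle>0$, and for all $i$,
$$\left|\frac{\langle a_i,r\rangle}{\langle a',r\rangle}-\frac{\langle a_i,r'\rangle}{\langle a',r'\rangle}\right|\le\tau .$$
The normalized values of the test therefore differ by at most $(n+1)\tau<2^{-s}$. So if the run at $r$ meets no $s$-near tie, the run is identical throughout the cell. ∎

Lemma 3.2, integrated over $\delta$, now gives the general upper bound in Theorem 4.1.

### 4.2 Sample complexity lower bound

Small coefficients prevent an algorithm from comparing a parameter directly with a precise threshold. A lattice algorithm lets it build such thresholds out of the noisy inputs.

**Lemma 4.5.** Let $3\le k\le S$ be $(S,H)$-easy, where $H\ge\max\{S,2^{12}\}$ is a power of 16. Put
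$$m=k-1,\qquad M=H^6,\qquad L=\tfrac14(m-1)\log H-1 .$$
There is a circuit of size $S(k\log H)^{O(1)}$ with the following properties.

- It accesses $c\in[0,1]^m$ and $\rho\in[0,1]$ only by asking whether $Mv\ge\sum_{i=0}^m a_ic_i$. Here $v\in\{\rho,c_1,\dots,c_m\}$ follows a fixed schedule, and the $a_i$ are integers with $|a_i|\le2M$.
- For all $c$ outside a set of volume at most $2^{-m}/8$, and for every $\rho$, it estimates $\rho$ with error less than $2^{-L-1}$.

*Proof.* Put $\delta=2^{-L-1}=H^{-(m-1)/4}$. Call $c$ *dense* if every real number is within $\delta$ of $a_0+\langle a,c\rangle$ for some $a_0\in\mathbb Z$ and $a\in\{1,\dots,H\}^m$.

We use the usual second-moment argument for subset sums [Impagliazzo and Naor, 1996]. For uniform $c$, the $H^{m-1}$ numbers $\langle a,c\rangle\bmod1$ with $a_1=1$ are uniform and pairwise independent, since no two of these vectors $a$ are parallel. Divide the circle into $1/\delta$ equal arcs. By Chebyshev's inequality, some arc is missed with probability at most
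$$\delta^{-2}H^{-(m-1)}=H^{-(m-1)/2}\le2^{-m}/8 .$$
From now on let $c$ be dense. On other inputs, the circuit clips its coefficients to the permitted range.

The circuit maintains estimates of $\rho,c_1,\dots,c_m$ with error at most $\eta$. Initially $\eta$ and all estimates equal $1/2$. While $\eta\ge\delta$, it uses its estimate $\tilde c$ to form the rank-$k$ lattice
$$\{(\eta a,\ a_0+\langle a,\tilde c\rangle):a\in\mathbb Z^m,\ a_0\in\mathbb Z\}.$$
This lattice has covering radius at most $3kH\eta$. Indeed, we can match the first $m$ coordinates of a target to within $\eta$ each. Density then lets us match the last coordinate to within $\delta+mH\eta$, while moving each other coordinate by at most $H\eta$.

By (F1), the SIVP circuit returns independent vectors of length at most $6kH^2\eta$. For each unknown $v$, with estimate $\tilde v$, we can therefore find a lattice point within $3k^2H^2\eta$ of $(0,M\tilde v)$. Its coefficients satisfy $\|a\|\le3k^2H^2$ and
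$$|a_0+\langle a,c\rangle-M\tilde v|\le6k^3H^2\eta\le M\eta/4 .$$
The corresponding query compares $v$ with a number within $\eta/4$ of $\tilde v$. Moving the estimate by $3\eta/8$ in the indicated direction leaves an error of at most $5\eta/8$.

These moves sum to at most $1/2$, so the estimates stay in $[0,1]$ and $|a_i|\le2M$. After $O(k\log H)$ rounds we have $\eta<\delta$. All numbers used have $O(k\log H)$ bits. ∎

The next lemma is the standard testing argument.

**Lemma 4.6.** Suppose an instance is determined by an index $j\in[D]$, a label bit, and independent noise with a fixed distribution. Suppose the algorithm predicts a bit from $r$, $j$, and the noise. Suppose its cost takes one of two fixed values, and is larger by at least $1/2$ when the prediction differs from the label. Finally, suppose that for each $\sigma\in\{0,1\}^D$ some $r$ predicts $\sigma_j$ with probability at least $7/8$ for every $j$. Then accuracy $\varepsilon\le1/32$ requires $\Omega(D/\varepsilon^2)$ samples.

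*Proof.* Draw $\sigma$ uniformly. In each instance let $j$ be uniform, and let the label equal $\sigma_j$ with probability $1/2+\beta$, where $\beta=8\varepsilon$. Flipping one bit of $\sigma$ changes the law of $N$ samples by KL divergence at most $16\beta^2N/D$. If $N\le D/(128\beta^2)$, Pinsker's inequality bounds the total variation distance by $1/4$.

The learned parameter then mispredicts $\sigma_j$ with probability at least $3/8$, while the best parameter does so with probability at most $1/8$. The expected excess cost is at least $\frac12\cdot2\beta\cdot\frac14=2\varepsilon$. ∎

*Proof of the general lower bound in Theorem 4.1.* Let $S=T^{1/C}$ and $k=K(S,T^{d/C})$. By (F3), $k\ge3$. Let $H$ be the least power of 16 that is at least $T^{d/C}$, and apply Lemma 4.5.

Put $d_1=\lfloor d/2\rfloor$ and $Q=\lceil H^{7/d_1}\rceil=O(T^{21/C})$. Define $\mathcal R$ by fixing $r_i=Q^{i-1}/M$ for $i\le d_1$ and letting the other coordinates range over $[0,1]$. Any of those other coordinates can serve as $\rho$. Divide a query by $M$ and expand its integer coefficients in base $Q$. This turns it into a test of total $\ell_1$-norm at most $1+kdQ$. For large $C$, this norm and the circuit size are at most $T$.

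The index $j$ names a free coordinate and one of its first $L$ binary digits. The algorithm predicts that digit from its estimate, and its cost is the indicator that the prediction differs from the label. Let $c$ be uniform. If each free coordinate is the midpoint of a dyadic interval of length $2^{-L}$, then all digits are recovered whenever $c$ is dense. Lemma 4.6 applies with $D=(d-d_1)L=\Omega(d^2k\log T)$. ∎

### 4.3 Integer programming guarantees

*Proof of the upper bound for B&B.* Each node relaxation is a face of the root polytope. That polytope has at most $2^{\mathrm{poly}(T)}$ vertices, each with $\mathrm{poly}(T)$ bits. By smoothness and a union bound, truncating the objective to $\mathrm{poly}(T)$ bits preserves every comparison between vertices, except with probability $2^{-T}$. Outside this event, a circuit of size $\mathrm{poly}(T)$ finds the correct LP optimum at any node.

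All other decisions compare LP values or scores. Each involves at most four LP optima, since the parent's value cancels between two finite scores, or at most five if an infeasible child occurs. After clearing denominators, each decision is a test of norm $\mathrm{poly}(T)$ in the parameter vector $(1,r)$.

Outside the exceptional event, B&B therefore has the same dual function as a $(2,\mathrm{poly}(T))$-family. Add the probability of that event to $\eta$, and apply Theorem 4.4 and Lemma 3.2. ∎

For the lower bound we make B&B carry out a computation. A *threshold program* of length $h$ computes bits $b_1,\dots,b_h$ by
$$b_t=\mathbf 1\Big[\beta_tr+\gamma_{t0}+\sum_{1\le j<t}b_j\gamma_{tj}\ge0\Big].$$
Here $\beta_t\in\mathbb Z$, and each $\gamma_{tj}$ is an integer linear form in $1,c_1,\dots,c_m$. The *weight* $P$ of the program is one plus the sum of the absolute values of all its coefficients.

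**Lemma 4.7.** For every threshold program there are IP constraints of description length $\mathrm{poly}(h,m,P)$, with $m+1$ variables in the support of the objective, for which the following holds. Let the objective coefficients satisfy $0\le\bar c_i\le\bar c_0\le1$ and $\bar c_0>0$. Run the program on $c_i=\bar c_i/\bar c_0$ and any $r\in[0,1]$.

- If $b_h=1$, B&B builds $4h+3$ nodes. If $b_h=0$, it builds at least $16h$ nodes.
- Every feasible node has a unique LP optimum, with a common denominator of size $\mathrm{poly}(h,m,P)$.

*Proof.* Extend the program to $4h$ steps by adding steps whose coefficients are zero. All variables below lie in $[0,1]$.

*Construction.* Step $t$ has binary variables $x_t,x_t',p_t,p_t'$, with $x_t$ indexed before $x_t'$. It has continuous variables $u_t,v_t,u_t',v_t',q_t$, and $w_{tj}$ for $1\le j<t$. Write $e_t=u_t+v_t$ and $e_t'=u_t'+v_t'$. The constraints are
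$$2x_t=1+u_t-v_t,\qquad 2p_t=v_t,\qquad e_t\le q_t,$$
$$2x_t'=1+u_t'-v_t',\qquad 2p_t'=v_t',\qquad e_t'\le q_t,$$
$$u_j+e_t-1\le w_{tj}\le\min\{u_j,e_t\}.$$
One more binary variable $p^*$ satisfies $2p^*=u_h$. Put $W_t=10P(4h-t+1)$, and define the loss
$$\sum_t\Big(W_tq_t+P(2u_t+2u_t'+4v_t+4v_t')+\beta_tu_t+\gamma_{t0}e_t+\sum_{1\le j<t}\gamma_{tj}w_{tj}\Big).\tag{2}$$
The loss equals $\sum_{i=0}^m c_i\ell_i$, where the $\ell_i$ are integer linear forms in the variables. They satisfy $|\ell_i|\le\Delta$ for an integer $\Delta=\mathrm{poly}(h,m,P)$. Add continuous variables $y_i=(\Delta-\ell_i)/(2\Delta)$ and maximize $\sum_i\bar c_iy_i$. This is equivalent to minimizing (2), and it rescales all finite scores by one positive factor.

*LP optima.* Fixing $x_t=1$ forces $(u_t,v_t)=(1,0)$, and fixing $x_t=0$ forces $(u_t,v_t)=(0,1)$. The same holds for primed variables. Fixing a $p$-variable either makes the node infeasible or forces one continuous variable to zero.

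Take a feasible point at a node. For each unfixed $x$-variable, set its $u$ and $v$ to zero and adjust the dependent variables. The second term of (2) falls by at least $2P$ per unit of $e$ or $e'$ removed. The last three terms rise by less than $P$ per unit, because $w_{tj}\le\min\{u_j,e_t\}$.

Hence the optimum is unique. In it, every unfixed $x$-variable equals $1/2$ and has $u=v=0$. Also $w_{tj}=u_je_t$, and $q_t$ indicates whether $x_t$ or $x_t'$ is fixed. All coordinates are multiples of $1/(2\Delta)$.

*One step of the search.* Consider the node that, for each $j<t$, fixes $x_j=1$ if $b_j=1$ and fixes $x_j'=1$ otherwise. If $t>h$, assume that $b_h=0$. At its optimum $u_j=b_j$ for $j<t$, and all $p$-variables are zero. The candidates are thus the unfixed $x$-variables, and each has two feasible children.

A candidate from an earlier step has score below $5P$. A candidate from a step $t'\ge t$ has score between $W_{t'}$ and $W_{t'}+5P$. So B&B chooses $x_t$ or $x_t'$. Put $\Gamma=\gamma_{t0}+\sum_{j<t}b_j\gamma_{tj}$. The increases in loss are:

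| Variable | Fixed to 1 | Fixed to 0 |
|---|---|---|
| $x_t$ | $W_t+2P+\beta_t+\Gamma$ | $W_t+4P+\Gamma$ |
| $x_t'$ | $W_t+2P$ | $W_t+4P$ |

In each row the first increase is the smaller one. The score of $x_t$ minus that of $x_t'$ is therefore $r\beta_t+\Gamma$. So B&B chooses $x_t$ exactly when $b_t=1$.

In the child where the chosen variable is zero, its $p$-variable is forced to equal $1/2$. Both children of this $p$-variable are infeasible, so it has the largest score and closes the subtree. The other child is the node for step $t+1$. Each step thus adds four nodes.

If $b_h=1$, then $p^*=1/2$ after step $h$, and two more nodes finish the search. If $b_h=0$, the search continues through all $4h$ steps. The IP has no integer solution, so no node is pruned by an incumbent and node selection does not affect these counts. ∎

*Proof of the lower bound for B&B.* Let $S=T^{1/C}$ and $k=K(S,T^{2/C})$. Apply Lemma 4.5 with $\rho=r$, taking $H$ to be the least power of 16 that is at least $T^{2/C}$. Extend the circuit so that it outputs 1 exactly when the $j$th digit of its estimate equals the label.

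This circuit is a threshold program. A NAND gate is $\mathbf 1[3-2b_i-2b_{i'}\ge0]$. The coefficients of a query are linear in their binary digits, which are earlier bits. The coefficient of $r$ is fixed by the schedule. The index and label are constant gates, so they become part of the constraints and do not affect $h$. The length and weight are $T^{O(1/C)}$.

Apply Lemma 4.7 with $\kappa=16h$. Draw $\bar c_0$ uniformly from $[1/2,1]$ and the other coefficients uniformly from $[0,1/2]$, independently. For large $C$, this gives a $T$-regular distribution. The ratios $c_i$ have joint density at most $2^m$, so they are dense with probability at least $7/8$. The two possible costs differ by more than $1/2$. Lemma 4.6 applies with $D=L=\Omega(k\log T)$. This completes the proof of Theorem 4.1. ∎

The construction also limits how simple the duals can be.

**Corollary 4.8.** There are a constant $c>0$, a cap $\kappa\le T$, and a $T$-regular distribution with densities at most 2 for which the following holds with probability at least $7/8$. The dual function has $L^1$ distance at least $1/10$ from every piecewise-constant function on $[0,1]$ with at most $2^{c\log^3T/\log\log T}$ pieces.

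*Proof.* Divide $[0,1]$ into intervals of length $2^{3-L}$. Let the program output the parity of the interval containing its estimate. On dense inputs, the output is correct on the middle seven eighths of every interval.

Group the intervals into $2^{L-4}$ adjacent pairs. An approximator with at most $2^{L-5}$ pieces is constant on at least half of these pairs. Its error is therefore at least $2^{L-5}\cdot\frac12\cdot\frac78\cdot2^{3-L}>1/10$. By (1), $L=\Omega(\log^3T/\log\log T)$. ∎

**Remark 4.9.** Smoothness and the bound on denominators are both needed for polylogarithmic guarantees. On the unperturbed inputs $c_i=2^{-i}$, binary search reads $T^{\Omega(1)}$ digits of $r$. If denominators are unrestricted, a chain of averaging constraints defines the single objective variable $\sum_i2^{-i-1}y_i$ in Lemma 4.7. This reproduces those inputs however its coefficient is perturbed.

## 5 Conclusions

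For algorithms built from linear tests with small coefficients, the protection that noise gives against overfitting is determined by the worst-case complexity of lattice approximation. If block reduction is optimal, the sample complexity is cubic in the number of parameters and nearly cubic in the logarithm of the circuit size. For the linear branching rule on regular distributions, a polylogarithmic bound is equivalent to subexponential lattice hardness. An unconditional explanation of the experiments of Balcan et al. [2020] at that level must therefore either prove such hardness or use further properties of their instances.

Three questions remain open. Our reduction does not cover tests that are quadratic in the inputs, such as those of the product scoring rule. Our lower bound for B&B leaves zero objective coefficients unperturbed, and we have not proved it when every coefficient is perturbed. Finally, Theorem 4.4 controls each cell separately. We do not know whether lattice hardness gives a typical dual a comparably simple $L^\infty$ approximation on its whole domain.

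## Appendix A: Proofs about generalization guarantees (Section 4.1)

### A.1 From smoothed instances to uniform numbers

**Lemma A.1.** Under the hypothesis of Theorem 4.3, there are a vector $\theta\in\mathbb Q^d$ with $\mathrm{poly}(T)$ bits, an integer $m\le2T^3$, and a circuit of size $\mathrm{poly}(T)$ with the following property. Given the leading bits of independent uniform $y_1,\dots,y_m\in[0,1]$, with probability at least $T^{-5}$ it outputs $a_1,\dots,a_m\in\mathbb Z^d$ such that
$$\sum_i\|a_i\|_1\le T,\qquad\max_i|\langle a_i,\theta\rangle|\ge1,\qquad\Big|\sum_i\langle a_i,\theta\rangle y_i\Big|\le2^{3-s}.\tag{3}$$

*Proof.* *Truncation.* Fix a string $w$ for which the probability of a near tie exceeds $T^{-2}$. Put $b=T+s+\lceil\log T\rceil$. Let $G$ be the set of multiples of $2^{-b}$ in $[0,1)$, and let $\hat c\in G^n$ be the truncation of $c$.

Truncation changes the value of a test by at most $2^{-s}$ times its size. If the run on $\hat c$ has no $(s-1)$-near tie, the run on $c$ is thus identical and has no $s$-near tie. So the run on $\hat c$ has an $(s-1)$-near tie with probability greater than $T^{-2}$.

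*Normalization.* The nonzero numbers $|\langle a,r\rangle|$ with $a\in\mathbb Z^d$ and $\|a\|_1\le T$ meet at most $T^2$ intervals of the form $[2^j,2^{j+1})$. To see this, choose one number from every second occupied interval, obtaining $q$ numbers. Their subset sums are distinct, so $2^q\le(2qT+1)^d$ and $q=O(d\log T)$.

Consequently there is an integer vector $a^*$ with $\|a^*\|_1\le T$ and $\langle a^*,r\rangle>0$ for which the following event has probability at least $T^{-4}$: the first $(s-1)$-near tie exists and has size between $\langle a^*,r\rangle$ and $2\langle a^*,r\rangle$. Let $F:G^n\to\{0,1\}$ be its indicator.

The run and the function $F$ depend on $r$ only through signs of integer linear forms with $\mathrm{poly}(T)$-bit coefficients. Some rational vector has the same signs on all such forms. By Frank and Tardos [1987], so does an integer vector with $\mathrm{poly}(T)$ bits. Replace $r$ by that vector and put $\theta=r/\langle a^*,r\rangle$. Now $F$, and the test it detects, are computed by an ordinary circuit of size $\mathrm{poly}(T)$.

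*Efficient densities.* We use the argument of Trevisan, Tulsiani, and Vadhan [2009]. Expectations in this step are uniform over $G$. The law of $\hat c_i$ is proportional to a function $g_i:G\to[0,1]$ with mean $1/T$. Let $\zeta$ be a power of two between $T^{-6}/8$ and $T^{-6}/4$.

Let $\mathcal F_i$ consist of the constant 1 and all functions obtained from $F$ by fixing every coordinate except the $i$th. Start with $\pi_i=0$. While some $f\in\mathcal F_i$ has $|\mathbb E f(g_i-\pi_i)|>\zeta$, add $\pm\zeta f$ to $\pi_i$, with the sign of this expectation, and clip to $[0,1]$. Each update lowers $\mathbb E(g_i-\pi_i)^2$ by at least $\zeta^2$. So the process stops within $\zeta^{-2}$ updates, and $\pi_i$ has a circuit of size $\mathrm{poly}(T)$.

At the end, $\mathbb E\pi_i\ge1/(2T)$, and every $f\in\mathcal F_i$ satisfies
$$\left|\frac{\mathbb E f\pi_i}{\mathbb E\pi_i}-\frac{\mathbb E fg_i}{\mathbb E g_i}\right|\le2\zeta T .$$
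Replace the coordinate laws, one at a time, by those proportional to the $\pi_i$. The probability that $F=1$ remains at least $T^{-4}-2n\zeta T\ge T^{-4}/2$.

*Sampling.* Let $m=1+nT^2$, and give up unless $y_1\ge1/2$. For each $i\le n$, scan a separate block of $T^2$ of the remaining numbers. If a scanned number $y$ is less than $y_1$, truncate $y/y_1$ to a point $z\in G$ and accept it with probability $\pi_i(z)$. The first accepted point has law proportional to $\pi_i$. Each trial succeeds with probability at least $1/(4T)$, so some block fails with probability at most $ne^{-T/4}$. The leading $3b$ bits of the inputs determine all these decisions, except with probability $O(m2^{-b})$.

Run the circuit for $F$ on the accepted points. If it detects a test, assign the test's constant term to $y_1$, its other terms to the accepted numbers, and zero to the unused numbers. Then (3) holds, since $2\cdot2^{1-s}+2n2^{-b}\le2^{3-s}$. The success probability is at least $T^{-5}$. Finally, fix the acceptance coins by averaging. ∎

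### A.2 Approximate relations among the parameters

We would like the curve $y\mapsto y\,\xi\theta^{\mathsf T}$ to be nearly dense modulo integer matrices, for suitable frequencies $\xi\in\mathbb R^k$. Approximate integer relations among the entries of $\theta$ can prevent this. We pass to a subspace on which the harmful relations are exact. The subspace minimizes a potential, in the spirit of the canonical filtration of a lattice [Grayson, 1984].

From now on, $H=T^{20}$. For a rational subspace $V\subseteq\mathbb R^d$, write $\det V=\det(\mathbb Z^d\cap V)\ge1$, with $\det\{0\}=1$.

**Lemma A.2.** For every $\theta\in\mathbb R^d$ there are a rational subspace $V$ and a vector $\xi\in\mathbb R^k$ with the following properties. Let $\theta'$ be the orthogonal projection of $\theta$ onto $V$, and let $\Lambda=\mathbb Z^d\cap V$.

1. $\det V\le H^{10d}$ and $\|\theta-\theta'\|\le1/H$.
2. $\|\xi\|_\infty\le H^{40kd}$ and $\|\xi\|_\infty\|\theta-\theta'\|\le1/H$.
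3. If $z_1,\dots,z_k\in\Lambda^*$ have length at most $H$ and are not all zero, then $|\sum_l\xi_l\langle z_l,\theta'\rangle|>H^2$.

*Proof.* Put $e(V)=\max\{\operatorname{dist}(\theta,V),H^{-40kd-1}\}$. Choose $V$ to minimize
$$\Phi(V)=\big(H^{10\dim V}\det V\big)^{4k}\,e(V).$$
A minimizer exists because only finitely many rational subspaces have determinant below any given bound. Comparison with $\Phi(\mathbb R^d)=1/H$ proves part 1. Write $e=e(V)$.

For $t>0$, let $S_t=\{z\in\Lambda^*:\|z\|\le H,\ |\langle z,\theta'\rangle|\le t\}$. We claim that
$$S_t\ne\{0\}\quad\Longrightarrow\quad t\ge eH^{18}\ \text{ and }\ |S_t|^k\le\sqrt{t/e}.\tag{4}$$
Let $U$ be the span of $S_t$. Put $j=\dim U\ge1$, $\delta=\det(\Lambda^*\cap U)$, and $X=H^{10j}/\delta$. Hadamard's inequality gives $\delta\le H^j$, so $X\ge H^9$. We make three observations.

- The Voronoi cell of $\Lambda^*\cap U$ has radius at most $jH/2$. Comparing volumes gives $|S_t|\,\delta\le((j+2)H)^j$. Hence $|S_t|\le X$.
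- Choose $j$ independent vectors in $S_t$. Each vector in their dual basis has length at most $H^{j-1}/\delta$. So the projection of $\theta'$ onto $U$ has length at most $jtH^{j-1}/\delta\le tX$.
- The rational subspace $V'=V\cap U^\perp$ has $\det V'=\delta\det V$. This holds because the projection of $\Lambda$ onto $U$ is the dual of $\Lambda^*\cap U$.

It follows that $e(V')\le e+tX$. The inequality $\Phi(V')\ge\Phi(V)$ now gives $e+tX\ge eX^{4k}$. Hence $t\ge eX^{2k}$, which proves (4).

Draw $\xi$ uniformly from $[0,1/(He)]^k$. Part 2 always holds. Consider a tuple as in part 3. By (4), the maximum of $|\langle z_l,\theta'\rangle|$ lies in $(t/2,t]$ for some $t=2^ieH^{18}$ with $i\ge0$. The tuple violates part 3 with probability at most $4H^3e/t$. There are at most $\sqrt{t/e}$ tuples for this $t$. The total probability of a violation is therefore at most
$$4H^{-6}\sum_{i\ge0}2^{-i/2}<1 .\qquad∎$$

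### A.3 Proof of Theorem 4.3

Take $\theta$ and $m$ from Lemma A.1, and take $V,\Lambda,\theta',\xi$ from Lemma A.2. Condition (3) implies $\|\theta\|\ge1/T$, so $d'=\dim V$ is positive.

**Data stored in the circuit.** None of the following data depend on the lattice to be solved.

Let the columns of $M\in\mathbb Z^{d\times d'}$ be a basis of $\Lambda$ with lengths at most $H^{11d}$. Such a basis exists by (F1) and Minkowski's second theorem, since all successive minima of $\Lambda$ are at least 1.

Regard $V^k$ and $\Lambda^k$ as sets of $k\times d$ matrices, with the Frobenius inner product. Put $\Theta=\xi\theta'^{\mathsf T}$, and write $\Theta=\Omega M^{\mathsf T}$. The following Euclidean norms on $V^k$ are dual to each other:
$$|z|^2=\|z\|^2+\langle z,\Theta\rangle^2/H^2,\qquad|v|_*^2=\min_{\tau\in\mathbb R}\big(\|v-\tau\Theta\|^2+H^2\tau^2\big).$$
By part 3 of Lemma A.2, every nonzero $z\in(\Lambda^*)^k$ has $|z|>H$. By (F2), there are $kd'$ independent matrices $v_j\in\Lambda^k$ of the form
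$$v_j=\tau_j\Theta+e_j,\qquad\|e_j\|\le kd/H,\qquad|\tau_j|\le kd/H^2 .$$

**Encoding a short random matrix.** Let $\mathcal L\subseteq\mathbb Z^k$ be the input lattice, and write $\lambda_k=\lambda_k(\mathcal L)$. Suppose we know $k$ independent vectors of $\mathcal L$ of length at most $R$, where $R>H^{13d}\lambda_k$. By (F1), compute a basis matrix $B$ with columns of length at most $kR$. Put $W=R/H^{12d}$, so that $W\ge H\lambda_k$.

Draw $X$ uniformly from $[0,W]^{k\times d'}$ and $y'$ uniformly from $[0,1]$. With braces denoting entrywise fractional parts, define $U$, the numbers $t_j$, and $y$ by
$$U=\{B^{-1}X-y'\Omega\},\qquad UM^{\mathsf T}=\sum_jt_jv_j,\qquad y=y'+\sum_j\{t_j\}\tau_j .$$
Then $E=\sum_j\{t_j\}e_j$ satisfies
$$B^{-1}XM^{\mathsf T}\equiv y\Theta+E\pmod{\mathbb Z^{k\times d}},\qquad\|E\|\le(kd)^2/H.\tag{5}$$

We check that $y$ is nearly uniform. Translating a column of $X$ by a vector $u$ changes its law by at most $\|u\|_1/W$ in total variation. Average over $u$ in the Voronoi cell of $\mathcal L$, which has radius at most $k\lambda_k/2$. This shows that each column is within $k^2/H$ of uniform modulo $\mathcal L$.

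If the columns were exactly uniform modulo $\mathcal L$, then $U$ would be uniform and independent of $y'$. In that case $y$ would be $y'$ plus an independent shift of size at most $(kd)^2/H^2$. So the law of $y$ is within $2T^3/H$ of uniform on $[0,1]$.

**Producing a lattice vector.** Generate $m$ independent pairs $(X_i,y_i)$, and give the $y_i$ to the circuit of Lemma A.1. Call the trial *successful* if all $y_i$ lie in $[0,1]$ and (3) holds. This has probability at least $T^{-5}/2$. Output
$$v=B\cdot\operatorname{round}\Big(B^{-1}\sum_iX_iM^{\mathsf T}a_i\Big)\in\mathcal L .$$
By (5), the vector being rounded differs from an integer vector by
$$\eta=\xi\sum_iy_i\langle a_i,\theta'\rangle+\sum_iE_ia_i .$$
On a successful trial, (3), Lemma A.2, and the choice of $s$ give
$$\|\eta\|_\infty\le H^{40kd}2^{3-s}+T/H+T(kd)^2/H\le3T^5/H<1/4 .$$
Thus rounding removes exactly $\eta$, and
$$\|v\|\le\Big\|\sum_iX_iM^{\mathsf T}a_i\Big\|+\|B\eta\|\le T^3H^{11d}W+3T^7R/H\le R/2 .$$

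**The outputs span the space.** Fix a proper subspace $Y\subset\mathbb R^k$, and choose $u\in\mathcal L\setminus Y$ with $\|u\|\le\lambda_k$. On a successful trial, some $i$ has $|\langle a_i,\theta'\rangle|\ge1-T/H>0$. Since $\theta'\in V$, this implies $M^{\mathsf T}a_i\ne0$. Let $A_{ij}$ be the event that the trial is successful and $(i,j)$ is the first pair with $(M^{\mathsf T}a_i)_j\ne0$.

Add $u$ to column $j$ of $X_i$. This leaves all the numbers $y_1,\dots,y_m$ unchanged, so it preserves $A_{ij}$. It changes $v$ by $(M^{\mathsf T}a_i)_j\,u$. It therefore maps $A_{ij}\cap\{v\in Y\}$ into $A_{ij}\cap\{v\notin Y\}$. The translation changes probabilities by at most $k/H$. Summing over $(i,j)$ gives
$$\Pr[\text{success and }v\notin Y]\ge\tfrac12\big(T^{-5}/2-mdk/H\big)\ge T^{-5}/5.\tag{6}$$

**Precision.** All stored quantities have magnitude at most $2^{\mathrm{poly}(T)}$. On successful trials, the final rounding has slack at least $1/4$. The other discontinuous operations are the fractional parts defining $U$ and $\{t_j\}$, and the truncation of $y$.

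Up to the total variation errors bounded above, $U$ and $y$ are uniform. Each $t_j$ is a nonzero linear function of $U$ whose coefficients are rationals with $\mathrm{poly}(T)$ bits. So, apart from those errors, an argument lies within $2^{-q}$ of a discontinuity with probability at most $2^{\mathrm{poly}(T)-q}$. For an input basis with $\ell$-bit entries, working with $\ell\cdot\mathrm{poly}(T)$ bits therefore preserves (6) with $T^{-6}$ on the right.

**Iteration.** Apply (6) with $Y$ equal to the span of the outputs of length at most $R/2$ found so far. After $\ell\cdot\mathrm{poly}(T)$ trials, we have $k$ independent vectors of length at most $R/2$, except with probability $2^{-\ell T}$.

Start from the input basis and run $O(\ell+\log k)$ such rounds, halving $R$ whenever a round succeeds. With probability at least $1/2$, the final vectors have length at most $H^{13d}\lambda_k=T^{260d}\lambda_k$.

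Repeat the whole procedure $O(k^2\ell)$ times and keep the best result. The failure probability is then less than the reciprocal of the number of inputs, so one fixed choice of random bits works for every input. The resulting circuit has size $T^{O(1)}\ell^{p}$. Hence $k$ is $(T^C,T^{Cd})$-easy. ∎
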